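# H-Index Manipulation by Merging Articles: Tight Approximation Bounds from Bounded Reference Lists

Claude

*Autonomous unpublished manuscript*

**Abstract.** An author can raise the H-index of a Google Scholar profile by merging articles. Van Bevern et al. showed that, under the citation measure they observed Google Scholar to use, even raising it by one is NP-hard. We determine, up to constant factors, how far this hardness extends when arbitrary articles may be merged and every article cites at most $d$ articles of the profile.

The maximum H-index $h$ can be approximated in polynomial time with additive error $O(\sqrt{dh})$. Unless P = NP, this order is optimal for all $2\le d\le h$. If an increase by $g\ge 21d$ is possible, then an increase by $\lfloor g/8\rfloor$ can be found in polynomial time. In contrast, for $d$ between 15 and the unmanipulated H-index, it is NP-hard to distinguish no possible increase from an increase by $\Omega(d)$. Finally, if a merged article also counts as a single *citing* article, then an additive error linear in $h$ is unavoidable already for $d=2$, unless P = NP.

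## 1. Introduction

The H-index of an author is the largest number $h$ such that $h$ of the author's articles have at least $h$ citations each [9]. Google Scholar lets authors merge articles in their profiles, so they can turn several rarely cited articles into one that counts towards the index.

De Keijzer and Apt [12] studied this manipulation under the assumption that citation counts add up. They showed that maximizing the H-index is NP-hard, whereas improving it is easy. Van Bevern, Komusiewicz, Niedermeier, Sorge, and Walsh [3] observed that Google Scholar counts an article only once if it cites several constituents of a merged article. For this measure, they proved that even an improvement by one is NP-hard [3, Theorem 6].

Their reduction separates H-indices that differ by one, and each of its citing articles cites at most two articles of the profile. This leaves open whether the hardness costs a manipulator one point or a large part of the achievable increase. We show that the answer is governed by the number $d$ of profile articles that can appear in one reference list. We extend the results of [3] as follows.

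1. We show that the best additive error achievable in polynomial time is $\Theta(\sqrt{dh})$, unless P = NP. For $d=2$, the gap of one in [3] can thus be widened to order $\sqrt h$, and no further.
2. We show that $\Theta(\sqrt{dh})$ is also the worst-case difference between the optima under the two ways of counting. The experiments in [3] use summed citations as an upper bound for Google Scholar's measure. Our result gives the worst-case quality of this bound when the number of merges is unrestricted.
3. We show that the largest increase that can be hidden entirely from a polynomial-time manipulator is $\Theta(d)$, unless P = NP. Without a bound on $d$, improving the H-index by one is NP-hard even under the promise that it can be improved by a fixed percentage.
4. We show that the third measure of [3], which also fuses outgoing citations, has no polynomial-time approximation scheme even for $d=2$, unless P = NP.

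**Related work.** Later work considers other citation indices [17, 20] and the undoing of merges [4]. We know of no published approximation bounds in terms of $d$.

For summed citations, the problem is a case of Bin Covering [1], which has an asymptotic approximation scheme [10]. For Google Scholar's measure, it is related to max-min allocation with identical submodular valuations. For that problem, Boehmer [5] gives a $2/5$-approximation, which yields an H-index of at least $2h/5$. Khot et al. [13] rule out ratios above $1-1/e$ for the value received by the players. These results give neither an error of $o(h)$ nor a guarantee for the increase over the unmanipulated index.

Our algorithm in Section 2 uses the shifting idea behind linear grouping [7, 11]. Our reductions borrow two devices from [3]: common citations that encode conflicts, and padding with highly cited articles.

### 1.1. The model

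We use the model of [3]. A *profile* consists of a directed citation graph $D=(V,A)$ and a set $W\subseteq V$ of own articles. Let $N(v)$ be the set of articles citing $v$, and let $\deg(v):=|N(v)|$. For $P\subseteq W$, let

$$N(P):=\bigcup_{v\in P}N(v),\qquad \deg(P):=\sum_{v\in P}\deg(v).$$

Merging produces a partition $\mathcal P$ of $W$. The citations of a part $P$ are counted by one of three measures:

- $\mathrm{sumCite}(P):=\deg(P)$.
- $\mathrm{unionCite}(P):=|N(P)|$. This is the measure that [3] observed on Google Scholar.
- $\mathrm{fusionCite}(P)$ is $|N(P)\setminus W|$ plus the number of other parts of $\mathcal P$ that intersect $N(P)$.

The H-index of $\mathcal P$ is the largest $h$ such that $h$ parts have at least $h$ citations each. We write $\mathrm{opt}_{\rm sum}$, $\mathrm{opt}_{\rm union}$, and $\mathrm{opt}_{\rm fusion}$ for its maximum over all partitions, and $h_0$ for the H-index without merges.

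**Throughout, arbitrary articles may be merged and the number of merges is unrestricted.** In the terms of [3], the compatibility graph is a clique.

The *reference number* of a profile is the maximum number of articles in $W$ cited by a single article in $V$.

### 1.2. Our results

Table 1 summarizes the results. The lower bounds hold when $d$ is a constant and also when $d$ grows with the H-index.

| | unionCite | fusionCite |
|---|---|---|
| Additive error for the optimum $h$ | $O(\sqrt{dh})$ is achievable (Theorem 1); $c\sqrt{dh}$ is NP-hard for $2\le d\le h$ (Theorem 2) | $ch$ is NP-hard for $d=2$ (Theorem 5) |
| Promised increase needed to find any improvement | $21d$ suffices (Theorem 3); NP-hard with $cd$ for $15\le d\le h_0$ (Theorem 4) | NP-hard with $cd$ for $15\le d\le h_0$ (Theorem 4) |

*Table 1: Results for reference number at most $d$. Here, $c$ is a sufficiently small positive absolute constant.*

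### 1.3. Preliminaries

Logarithms are binary. We often specify only some disjoint subsets of $W$ and leave all other articles unmerged. A *private* citation comes from a new article outside $W$ that cites nothing else. If no article in $W$ cites another one, then unionCite and fusionCite coincide.

A function $\delta$ on the positive integers is *efficient* if $\delta(h)$ is an integer computable in time polynomial in $h$. We use three known hardness results.

- **(H1)** There are constants $B$ and $\varepsilon_0>0$ such that the following is NP-hard [18]. Given a 3-Dimensional Matching instance on $3\nu$ elements, each in at most $B$ triples, distinguish whether it has a perfect matching or every matching has at most $(1-\varepsilon_0)\nu$ triples.
- **(H2)** Set Splitting is NP-complete [8, 15]. Given sets of size at most three, it asks whether there are two disjoint sets of elements that each intersect every given set.
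- **(H3)** There is a constant $\eta>0$ such that the following is NP-hard [2]. Given an $n$-vertex graph $F$ of maximum degree three and an integer $k$, distinguish whether its independence number $\alpha(F)$ is at least $k$ or at most $k-\eta n$.

## 2. Approximating the maximum H-index

In this section, we show that $\sqrt{dh}$ is the right order of the additive error for unionCite. We begin with the upper bound.

**Theorem 1.** *Consider a profile with reference number at most $d$, where $d\ge2$, and with at least one cited own article.*

*(i) For $H:=\mathrm{opt}_{\rm sum}$,*
$$H-(2+\sqrt2)\sqrt{(d-1)H}-\lceil\log H\rceil\le \mathrm{opt}_{\rm union}\le H.$$

*(ii) For $h:=\mathrm{opt}_{\rm union}$, one can compute in polynomial time a partition whose H-index under unionCite is at least*
$$h-(2+\sqrt2)\sqrt{(d-1)h}-O(\log^3 (2h))=h-O(\sqrt{dh}).$$

The main step is the following lemma. Its idea is to dissolve a few merged articles into a pool of spare pieces. A citing article cites only few pieces in the pool, so some piece always has a small overlap with the article under construction. We halve the number of pieces per merged article in each round, which makes the losses form a geometric series.

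**Lemma 1.** *Let the reference number be at most $d\ge2$, and let $t:=(2+\sqrt2)\sqrt{(d-1)H}$ for a positive integer $H$. Given $q$ disjoint subsets of $W$ with sumCite at least $H$, one can compute in polynomial time at least $q-t-\lceil\log H\rceil$ disjoint subsets with unionCite at least $H-t$.*

*Proof.* A *plan of length $m$* is a list of possibly empty sets $B_1,\dots,B_m\subseteq W$, called *pieces*, with integer weights $w_1\ge\dots\ge w_m\ge0$ such that
$$w_i\le|N(B_i)|\quad\text{and}\quad \sum_i w_i\le H.$$
All pieces of all plans will be pairwise disjoint.

Each given set contains at most $H$ articles whose citation counts sum to at least $H$. Taking them as singleton pieces and padding with empty pieces, we get $q$ plans of length $2^{\lceil\log H\rceil}$ and total weight exactly $H$.

We show how to reduce the length from $2k$ to $k$. Let
$$\sigma:=\bigl\lceil\sqrt{(d-1)H/k}\,\bigr\rceil.$$
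If there are at most $\sigma$ plans, discard all of them. Otherwise, dissolve the $\sigma$ plans with the largest values of $w_k$, and put the first $k$ pieces of each into a *pool*.

Now process the pieces in positions $k+1,\dots,2k$ of all remaining plans, in one common order of non-increasing weight. We maintain the following invariant: the pool has $\sigma k$ pieces, and each of them has at least as many citing articles as the weight of any unprocessed piece. It holds initially by the choice of the dissolved plans.

To process the piece $B_{k+i}$ of some plan, choose $C\subseteq N(B_i)$ with $|C|=w_i$, where $B_i$ is from the same plan. Every article in $C$ cites an article of $B_i$. Hence, it cites at most $d-1$ pieces in the pool. By averaging, some piece $S$ in the pool satisfies
$$\ell:=|N(S)\cap C|\le\frac{(d-1)w_i}{\sigma k}.$$
Replace $B_i$ by $B_i\cup S$, and give it the weight $w_i+w_{k+i}-\ell$. This weight is non-negative, and it is permitted because
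$$|N(B_i\cup S)|\ge |C|+|N(S)|-\ell\ge w_i+w_{k+i}-\ell.$$
Then move $B_{k+i}$ into the pool in place of $S$. The processing order preserves the invariant.

After re-sorting, each remaining plan has length $k$. Its total weight has not grown, and it has dropped by at most
$$\frac{d-1}{\sigma k}\sum_{i\le k}w_i\le\frac{(d-1)H}{\sigma k}\le\sqrt{(d-1)H/k}.$$

There are $\lceil\log H\rceil$ rounds, in which $k$ runs through distinct powers of two. Since $\sum_{j\ge0}2^{-j/2}=2+\sqrt2$, we lose at most $t+\lceil\log H\rceil$ plans, and each remaining plan loses weight at most $t$. Plans of length one are the desired sets. ∎

We also need a nearly optimal solution for sumCite. The following auxiliary lemma adapts the rounding of Karmarkar and Karp [11] (see also [6]) to covering. We claim no novelty for it and include a proof for completeness.

**Lemma 2.** *Let $1\le H\le\mathrm{opt}_{\rm sum}$ and $L:=\lfloor\log H\rfloor+1$. One can compute in polynomial time at least $H-24L^3$ disjoint subsets of $W$ with sumCite at least $H$.*

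*Proof.* A *pattern* $p$ is a sequence of integers $p_1\ge\dots\ge p_{2^L-1}\ge0$ with sum $H$. Let $b_x$ be the number of articles in $W$ with at least $x$ citations. A multiset of patterns is *feasible* if, for each $x\in\{1,\dots,H\}$, it has at most $b_x$ entries of value at least $x$. Matching entries to articles in sorted order turns a feasible multiset into disjoint sets with sumCite at least $H$. Conversely, by assumption there is a feasible multiset of $H$ patterns.

Consider the directed graph on $\{0,\dots,H\}$ with all arcs $(i,j)$ for $i<j$. Compute a fractional flow of value $H$ from $0$ to $H$ such that, for each $x$, the arcs with $j-i\ge x$ carry at most $b_x$ units in total. A path decomposition gives a feasible fractional multiset $z^0$ of total mass $H$, supported on at most $H^2$ patterns.

For $0\le i<L$ and $1\le x\le H+1$, define
$$f_{i,x}(p):=2^{-i}\,\bigl|\{r: 2^i\le r<2^{i+1},\ p_r\ge x\}\bigr|\in[0,1],$$
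and extend it linearly to fractional multisets. It is non-increasing in $x$ and vanishes for $x=H+1$.

*Rounding.* Start with $z:=z^0$. Let $y$ be the fractional part of $z$, and let $m$ be the size of its support. If $m<8L$, discard $y$ and stop.

Otherwise, for each $i$ and each $j\in\{1,\dots,\lceil m/(4L)\rceil\}$, let $x(i,j)$ be the least $x$ with $f_{i,x}(y)\le4Lj$. By Gaussian elimination, replace $y$ by a vector $y'\ge0$, supported within the support of $y$, that has the same mass and the same values $f_{i,x(i,j)}$. We can achieve a support of size at most
$$L\lceil m/(4L)\rceil+1\le m/2.$$
For any $i$ and $x$, take $j:=\max\{1,\lceil f_{i,x}(y)/(4L)\rceil\}$. Then $x(i,j)\le x$, and so
$$f_{i,x}(y')\le f_{i,x(i,j)}(y')\le4Lj\le f_{i,x}(y)+4L.$$

We repeat this step at most $2L$ times. The result is an integral multiset $z$ of at least $H-8L$ patterns with $f_{i,x}(z)\le f_{i,x}(z^0)+E$ for all $i$ and $x$, where $E:=8L^2$.

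*Restoring feasibility.* For each $i$, mark the $2E$ patterns of $z$ with the largest values of $p_{2^i}$, or all patterns if there are fewer. Delete all marked patterns, of which there are at most $16L^3$.

Fix $x$ such that an entry of value at least $x$ remains. Let $i$ be maximum such that a remaining pattern has $p_{2^i}\ge x$. All remaining entries of value at least $x$ are in positions below $2^{i+1}$. Before the deletion, these positions held at most $b_x+(2^{i+1}-1)E$ such entries. Each of the $2E$ patterns marked for $i$ held at least $2^i$ of them. Thus, at most $b_x$ remain. ∎

*Proof of Theorem 1.* Part (i) follows from Lemma 1 with $q=H$ and from $\mathrm{unionCite}\le\mathrm{sumCite}$. For part (ii), try every $H\le|W|$ for which the flow in Lemma 2 exists. Apply Lemma 2 and then Lemma 1, and output the best partition. The choice $H=h$ gives the claimed bound. ∎

A few surveys or theses with long reference lists do not spoil part (ii). Ignoring $b$ citing articles lowers $\mathrm{opt}_{\rm union}$ by at most $b$. Hence, the error is $O(\sqrt{dh})$ even if up to $\sqrt{dh}$ articles violate the bound $d$.

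Next, we show that both parts of Theorem 1 are optimal up to a constant factor.

**Theorem 2.** *There is an absolute constant $c>0$ such that the following hold.*

*(i) For infinitely many $h$ and every $d$ with $2\le d\le h$, there is a profile with reference number at most $d$, with $\mathrm{opt}_{\rm sum}=h$, and with $\mathrm{opt}_{\rm union}\le h-c\sqrt{dh}$.*

*(ii) Let $\delta$ be efficient with $2\le\delta(h)\le h$ for all $h\ge2$. Given $h$ and a profile with reference number at most $d:=\delta(h)$, it is NP-hard to distinguish $\mathrm{opt}_{\rm union}=h$ from $\mathrm{opt}_{\rm union}\le h-c\sqrt{dh}$.*

*No own article cites another one in these profiles, so both statements also hold for fusionCite.*

We reduce from the following problem, where $\Delta$ and $\varepsilon\in(0,1)$ are constants.

> **Gap Triangle Partition**
> **Input:** A graph $F$ of maximum degree at most $\Delta$ whose number $n$ of vertices is divisible by three.
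> **Question:** Can $V(F)$ be partitioned into triangles (*yes*), or does every set of disjoint triangles miss at least $\varepsilon n$ vertices (*no*)?

Taking disjoint copies of $F$ preserves both cases.

**Lemma 3.** *Gap Triangle Partition is NP-hard for suitable constants $\Delta$ and $\varepsilon$.*

*Proof.* We apply the gadget of Garey and Johnson [8] to (H1). Keep the elements as vertices. For each triple $\{x_1,x_2,x_3\}$, add nine vertices $a_i,b_i,c_i$ for $i\in\{1,2,3\}$, and add the triangles $x_ia_ib_i$, $a_ib_ic_i$, and $c_1c_2c_3$. No other triangles arise, the degree is bounded, and $n\le(3+9B)\nu$.

If a set of disjoint triangles covers all nine vertices of a gadget, then it uses either the three triangles $a_ib_ic_i$, or $c_1c_2c_3$ and the three triangles $x_ia_ib_i$. In particular, a perfect matching gives a partition into triangles.

Conversely, suppose that a set of disjoint triangles misses $u$ vertices. The fully covered gadgets of the second kind form a matching. Every unmatched element is either missed or covered within a gadget that has a missed vertex. So at most $3u$ elements are unmatched. In the no-case of (H1), this gives $u\ge\varepsilon_0\nu\ge\varepsilon_0n/(3+9B)$. ∎

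We now let non-adjacent vertices share many citations, while keeping all reference lists short. Let $K:=400\Delta^2$.

**Lemma 4.** *Let $F$ be an instance of Gap Triangle Partition with $n$ vertices. Let $d,s,R$ be integers with $2\le d\le s$, $n\le s$, and $R\ge Ks^2/d$. In time polynomial in $R$, one can construct a set $U$ of at most $KRs/d$ articles, each citing at most $d$ vertices of $F$, such that every vertex has exactly $R$ citations and the following hold.*

*(a) In the yes-case, there are $n/3$ disjoint vertex sets with unionCite equal to $3R$.*

*(b) In the no-case, there are at most $n/3-\varepsilon n/12$ disjoint vertex sets with unionCite greater than $3R-n$.*

*Proof.* Choose a prime $p$ with $4\Delta s\le p\le8\Delta s$. Identify $V(F)$ with a subset of the $p+1$ points of the projective line over $\mathbb F_p$. Divide the line into *full* blocks of $d$ points and at most one smaller block.

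Each $\pi\in\mathrm{PGL}_2(p)$ defines a partition of $V(F)$ as follows. Group the vertices $v$ by the block containing $\pi(v)$. Properly color the subgraph induced by each group with $\Delta+1$ colors, giving all of its isolated vertices the same color. Then split each group into its color classes. The result has at most $(\Delta+1)\lceil(p+1)/d\rceil\le Ks/d$ classes, each an independent set of size at most $d$.

Let $u$ and $v$ be distinct and non-adjacent, and let $\pi$ be uniformly random. Recall that $\mathrm{PGL}_2(p)$ acts 3-transitively on the line. With probability at least $(d-1)/(2p)$, the points $\pi(u)$ and $\pi(v)$ lie in the same full block. Given this, each of the at most $2\Delta$ neighbors of $u$ or $v$ is mapped into that block with probability $(d-2)/(p-1)\le1/(4\Delta)$. Thus, $u$ and $v$ are in the same class with probability at least
$$\frac{d-1}{4p}\ge\rho:=\frac{d}{64\Delta s}.$$

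We select $R$ of these partitions, allowing repetitions, by the method of pessimistic estimators [19]. Let $\Phi:=\sum2^{-m(u,v)}$, where the sum is over non-adjacent pairs and $m(u,v)$ counts the selected partitions that put $u$ and $v$ into the same class. A random partition multiplies $\Phi$ by at most $1-\rho/2$ in expectation. We try all $O(p^3)$ partitions and select the best one. After $R$ steps, $\Phi\le n^2\,2^{-\rho R/2}$. Hence, every non-adjacent pair satisfies
$$m(u,v)\ge\rho R/2-2\log n\ge3s-2\log n\ge n.$$

For each class of each selected partition, create an article in $U$ that cites exactly this class. Every vertex then has $R$ citations. Adjacent vertices share none, which proves (a). Non-adjacent vertices share at least $n$.

Since $R\ge n$, a set with unionCite greater than $3R-n$ is a triangle or has at least four vertices. Consider a disjoint family of $x$ triangles and $y$ larger sets in the no-case. Then $3x+4y\le n$ and $x\le(1-\varepsilon)n/3$. Therefore,
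$$x+y\le(n+x)/4\le n/3-\varepsilon n/12,$$
which proves (b). ∎

*Proof of Theorem 2.* Let $F_0$ be an instance of Gap Triangle Partition with $n_0$ vertices. Set
$$R:=Kn_0^2,\qquad h:=3R,\qquad d:=\delta(h),\qquad d':=\min\{d,n_0^2\},\qquad s:=\lfloor n_0\sqrt{d'}\rfloor.$$
Let $F$ consist of $\lfloor\sqrt{d'}\rfloor$ copies of $F_0$. Since $d'\ge d/(3K)$, its number $n$ of vertices satisfies
$$s\ge n\ge n_0\sqrt{d'}/2\ge\sqrt{dh}/(6K).$$
Apply Lemma 4 with $d'$, $s$, and $R$. The own articles are the vertices of $F$ and $h-n/3$ *rich* articles with $h$ private citations each.

We have $\mathrm{opt}_{\rm sum}=h$. Indeed, arbitrary triples of vertices give H-index $h$, and at most $h-n/3+n/4<h$ parts can have more than $h$ citations. In the yes-case, Lemma 4(a) thus gives $\mathrm{opt}_{\rm union}=h$.

In the no-case, suppose that $\mathrm{opt}_{\rm union}=h-t$ with $t<\varepsilon n/12$. Then at least $n/3-t$ parts contain no rich article and have at least $h-t>3R-n$ citations. This contradicts Lemma 4(b). Part (ii) follows with $c:=\varepsilon/(72K)$.

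For part (i), apply the construction to an edgeless graph $F_0$ and any $d$ with $2\le d\le h$. ∎

In these profiles, $h_0=h-n/3$. The possible increase is $n/3=\Theta(\sqrt{dh})$ in the yes-case, and at most a $(1-\varepsilon/4)$-fraction of this in the no-case. So an increase of order $\sqrt{dh}$ is NP-hard to approximate within some constant factor. By Theorem 1, an increase of larger order can be approximated within a factor of $1-o(1)$.

## 3. Finding any increase of the H-index

Theorem 1 gives no guarantee when the possible increase is much smaller than $\sqrt{dh}$. In this section, we show that a constant fraction of the increase can still be found down to order $d$. At that order, it becomes NP-hard to find any increase.

**Theorem 3.** *If the reference number is at most $d\ge1$ and $g:=\mathrm{opt}_{\rm union}-h_0\ge21d$, then a partition with H-index at least $h_0+\lfloor g/8\rfloor$ under unionCite can be computed in polynomial time.*

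*Proof.* Let $a:=\lfloor g/8\rfloor$, which the algorithm finds by trying all values, and let $H:=h_0+g$. We may ignore uncited articles. Let $T$ consist of $h_0$ most cited own articles, and let $Q:=W\setminus T$. Articles in $T$ have at least $h_0$ citations, and articles in $Q$ have at most $h_0$. Call an article in $T$ *needy* if it has fewer than $h_0+a$ citations, and let $m$ be the number of needy articles.

*The algorithm.* Create a list of bins. The first $m$ bins, called needy, contain one needy article each. They are followed by an unbounded supply of empty bins. A bin is *open* while its unionCite is less than $h_0+a$. Process $Q$ in order of non-decreasing citation count. Put each article $v$ into the first open bin $P$ with
$$|N(v)\setminus N(P)|\ge\deg(v)/2.$$
It suffices to show that at least $m+a$ bins get closed.

The overlaps $|N(v)\cap N(P)|$ sum to at most $(d-1)\deg(v)$ over all bins. So $v$ goes into one of the first $2d-1$ open bins. In particular:

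(∗) At any time, at most $2d-1$ open bins have received an article of $Q$.

Let $X$ be the set of articles processed while at least $2d-1$ needy bins are open. It is a prefix of the processing order, and all its articles go into needy bins. We show that $Q\setminus X$ has many citations. To this end, let $\lambda:=4a$ and $\varphi(v):=\min\{\deg(v),\lambda\}$, and extend $\varphi$ additively to sets.

*An upper bound on $\varphi(X)$.* Call $v$ *large* if $\deg(v)\ge2a$, and *small* otherwise. A large article closes a needy bin. Before its last article, a needy bin receives articles with fewer than $2a$ citations in total.

Hence, a needy bin receives $\varphi$-weight at most $4a$, unless it receives both small articles and a large one. In that case it receives at most $6a$. By (∗), applied just after the last small article is processed, there are at most $2d-1$ such bins. Thus,
$$\varphi(X)\le4am+2a(2d-1)\le\lambda(m+d).$$

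*Comparison with an optimum.* Fix $H$ disjoint sets with unionCite at least $H$, and call them *optimal sets*. An optimal set is *pure* if it avoids $T$. Let $m_1$ be the number of needy articles that are the only article of $T$ in an optimal set, and let $m_2:=m-m_1$.

Give these other $m_2$ needy articles the value $1/2$, and give all remaining articles of $T$ the value $1$. Every optimal set that is not pure has value at least $1$. So there are at least $g+\lceil m_2/2\rceil$ pure sets.

In each of the $m_1$ sets above, the articles from $Q$ have at least $g-a\ge\lambda$ citations in total, so their $\varphi$-weight is at least $\lambda$. Each pure set has $\varphi$-weight at least $2\lambda$:

- If it has two articles with at least $\lambda$ citations, this is immediate.
- If it has exactly one, the others have at least $H-h_0=g\ge\lambda$ citations in total.
- If it has none, its $\varphi$-weight is at least $H\ge2\lambda$.

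Let $Y$ consist of the articles from $Q$ in those $m_1$ sets and in $\lceil m_2/2\rceil+d$ pure sets. Then $\varphi(Y)\ge\lambda(m+d)\ge\varphi(X)$. At least $g-d$ pure sets avoid $Y$, so $\deg(Q\setminus Y)\ge(g-d)H$.

The ratio $\deg(v)/\varphi(v)$ is non-decreasing along the processing order. So there is a $\theta>0$ such that it is at most $\theta$ on $X$ and at least $\theta$ on $Q\setminus X$. We obtain
$$\deg(X\setminus Y)\le\theta\varphi(X\setminus Y)\le\theta\varphi(Y\setminus X)\le\deg(Y\setminus X).$$
Therefore, $\deg(Q\setminus X)\ge\deg(Q\setminus Y)\ge(g-d)H$.

*Counting closed bins.* In particular, $X\ne Q$. Hence, at least $m-(2d-2)$ bins are closed once $X$ has been processed.

Any bin receives articles with fewer than $2H$ citations in total before its last article, and fewer than $3H$ altogether. So at least $(g-d)/3$ bins receive an article of $Q\setminus X$. By (∗), all but $2d-1$ of them get closed. Since $g\ge21d$, the number of closed bins is at least
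$$m+\frac{g-d}{3}-4d\ge m+\frac g8.\qquad∎$$

The linear dependence on $d$ cannot be avoided.

**Theorem 4.** *There is an absolute constant $c>0$ with the following property. Let $\delta$ be efficient with $15\le\delta(h)\le h$ for all $h\ge15$. Given a profile with reference number at most $d:=\delta(h_0)$, it is NP-hard to distinguish $\mathrm{opt}_{\rm union}=h_0$ from $\mathrm{opt}_{\rm union}\ge h_0+cd$. The same holds for fusionCite.*

Choosing $\delta(h)=h$ gives the following strengthening of [3, Theorem 6].

**Corollary 1.** *For some $c>0$, under both unionCite and fusionCite, it is NP-hard to distinguish profiles whose H-index cannot be increased from profiles whose H-index can be increased by a factor of $1+c$.*

The idea is to add articles that have exactly $h_0$ citations and are hard to improve. They can be improved by merging them in pairs, but each such merge loses an article. The manipulator must then create almost as many new articles as an optimal solution does, merely to make up for this loss.

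Formally, let $1\le g\le q\le h/2$ be integers. An *$(h,q,g)$-gadget* is a profile without citations between own articles that has the following components:

- a set $U$ of at most $h-g$ citing articles;
- *minor* own articles, which are cited only by articles in $U$;
- $q$ further own articles, called *keys*, with at most $h$ citations each.

A *bundle* consists of one key and any number of minor articles.

**Lemma 5.** *An $(h,q,g)$-gadget can be extended in polynomial time to a profile with $h_0=h$, without citations between own articles, such that the reference number grows by at most $2q$ and the following hold.*

*(a) If there are $q$ disjoint bundles with unionCite at least $h+g$, then $\mathrm{opt}_{\rm union}\ge h+g$.*

*(b) If there are at most $q-2g$ disjoint bundles with unionCite greater than $h$, then $\mathrm{opt}_{\rm union}=h$.*

*Proof.* Enlarge $U$ to exactly $h-g$ articles, and let $m:=q-g$. Add $2m$ *locked* own articles, each cited by all of $U$ and by $g$ private articles. Also add $h-2m$ rich own articles with $h+g$ private citations each. Then $h_0=h$.

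For (a), merge the locked articles in pairs and merge each of the $q$ bundles. This gives $(h-2m)+m+q=h+g$ parts with at least $h+g$ citations.

For (b), consider the parts of a partition that have more than $h$ citations. At most $h-2m$ of them contain a rich article. One locked article together with any number of minor articles has only $h$ citations. So each of the other parts is a bundle or contains at least two articles that are locked or keys. If $x\le q-2g$ of them are bundles, their number is at most
$$x+\frac{2m+q-x}{2}=m+\frac{q+x}{2}\le2m.$$
Thus, at most $h$ parts have more than $h$ citations. ∎

*Proof of Theorem 4.* Let $F_0$ be an instance of Gap Triangle Partition with $n_0$ vertices. By taking copies, assume $n_0\ge24/\varepsilon$. By (H2), we can compute a Set Splitting instance with $m\ge1$ sets that is a yes-instance if and only if $F_0$ can be partitioned into triangles. Let $h:=(2K^2n_0)^2m$ and $d:=\delta(h)$.

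We construct a gadget with $g=\Omega(d)$ that satisfies the condition of Lemma 5(a) in the yes-case and that of Lemma 5(b) in the no-case.

*Case 1: $d\ge2K^2n_0$.* Take copies of $F_0$ to obtain a graph $F$ with $n$ vertices, where $d/(4K^2)\le n\le d/(2K^2)$. Apply Lemma 4 with both parameters $d$ and $s$ set to $n$, and with $R:=Kn$. The vertices of $F$ are the minor articles. Let
$$q:=n/3,\qquad g:=\lfloor\varepsilon n/24\rfloor\ge\varepsilon d/(192K^2).$$
Then $|U|\le K^2n\le h-g$. Give each of the $q$ keys $h+g-3R$ private citations, a number between $0$ and $h$.

In the yes-case, Lemma 4(a) gives $q$ disjoint bundles with $h+g$ citations. In a bundle with more than $h$ citations, the minor articles have unionCite greater than $3R-g\ge3R-n$. In the no-case, Lemma 4(b) allows at most $q-\varepsilon n/12\le q-2g$ such disjoint bundles. The final reference number is at most $n+2q\le d$.

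*Case 2: $d<2K^2n_0$.* Let $g:=\lfloor d/15\rfloor\ge d/30$ and $q:=4g$. Take $2g$ disjoint copies of the Set Splitting instance. Their elements are the minor articles. For each set of copy $j$, create $g$ articles that cite exactly its elements, and let $U_j$ be the set of these $gm$ articles for copy $j$. Their union $U$ satisfies
$$|U|+g=2g^2m+g\le d^2m\le h.$$
For each $j$, create two keys. Each is cited by all of $U\setminus U_j$ and by $h+g-|U|$ private articles, so it has $h+g-gm\le h$ citations.

A bundle with a key of copy $j$ has $h+g$ citations if it intersects every set of copy $j$, and at most $h$ otherwise. In the yes-case, each copy thus yields two disjoint bundles with $h+g$ citations, for a total of $q$. In the no-case, each copy yields at most one, for a total of at most $2g=q-2g$. The final reference number is at most $3+q+2q\le15g\le d$.

In both cases, Lemma 5 completes the reduction. ∎

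## 4. Fusing citations

Under fusionCite, merging an article can reduce the value of the citations that it gives to other own articles. We show that this rules out any analogue of Theorem 1. The reduction goes through Maximum Directed Cut on acyclic graphs, whose APX-hardness is due to Lampis et al. [14]. We derive the version with outdegree two that we need.

**Theorem 5.** *There is a constant $c>0$ such that it is NP-hard to distinguish $\mathrm{opt}_{\rm fusion}\ge h$ from $\mathrm{opt}_{\rm fusion}\le(1-c)h$, even if the citation graph is acyclic and every article cites at most two articles.*

*Proof.* Let $(F,k)$ be an instance of (H3) with $n$ vertices. We may assume that $F$ has no isolated vertices and that $1\le k\le n$. Replace every edge $uv$ by a path $u,a,b,v$. The resulting graph $F'$ satisfies $\alpha(F')=\alpha(F)+|E(F)|$ [16].

Orient each such path by the arcs $(a,u)$, $(a,b)$, and $(b,v)$. Give each vertex $a$ a new in-neighbor, called a source. Give each original vertex $u$ of degree $j$ exactly $j-1$ new out-neighbors, called sinks. The resulting directed graph $J$ is acyclic and has outdegree at most two.

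Let $\mathrm{cut}(S)$ be the number of arcs that enter a vertex set $S$ from outside. To maximize it, $S$ should contain all sinks and no sources. For such an $S$ and $S':=S\cap V(F')$,
$$\mathrm{cut}(S)=(2|E(F)|-n)+|S'|-|E(F'[S'])|.$$
The maximum of $|S'|-|E(F'[S'])|$ is $\alpha(F')$. Let $M:=3|E(F)|-n+k\le5n$ and $\beta:=\eta/5$. Then the maximum cut is at least $M$ in the yes-case and at most $(1-\beta)M$ in the no-case.

Let $h:=M\ell$ and $q:=\lfloor\beta h/2\rfloor$, where $\ell$ is the least integer for which $q\ge|V(J)|$. The own articles are the vertices of $q\ell$ copies of $J$, indexed by $(i,j)\in\mathbb Z_q\times\{1,\dots,\ell\}$, with the arcs as citations. We add $h-q$ rich articles with $h$ private citations each.

In the yes-case, take $S$ with $\mathrm{cut}(S)\ge M$, and identify its vertices with distinct residues modulo $q$. Put vertex $x\in S$ of copy $(i,j)$ into part $i+x\bmod q$, and leave all other articles unmerged. Each of these $q$ parts contains $\ell$ versions of every $x\in S$, and no two of its articles are from the same copy. So it is cited by at least $\ell M=h$ distinct unmerged articles. Together with the rich articles, this gives H-index at least $h$.

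In the no-case, let $t:=\max\{0,h-\mathrm{opt}_{\rm fusion}\}$, and suppose first that $t<q$. In an optimal partition, choose $q-t$ parts that contain no rich article and have at least $h-t$ citations. At most $q^2$ of their citations come from chosen parts. All others correspond to distinct arcs entering the union of the chosen parts, and there are at most $q\ell(1-\beta)M=(1-\beta)qh$ such arcs. Hence,
$$qh-2th\le(q-t)(h-t)\le(1-\beta)qh+q^2\le(1-\beta/2)qh.$$
This gives $t\ge\beta q/4$, which also holds if $t\ge q$. Since $q\ge\beta h/4$, the theorem follows with $c:=\beta^2/16$. ∎

## 5. Outlook

Under unionCite, computational hardness protects only a limited part of the possible manipulation when reference lists are short. It costs a manipulator $O(\sqrt{dh})$ points, and it can prevent all improvement only if the possible increase is $O(d)$. Both orders are attained, but our constants are far apart. It would be interesting to determine the leading constant of the difference between sumCite and unionCite. Theorem 4 also leaves the exact threshold for small $d$ open. For $d=2$, we do not know whether a promised increase of two suffices to find an increase of one.

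Our algorithms use the freedom to merge arbitrary articles. Natural next steps are to restrict merges to similar titles, as in the experiments of [3], and to measure the reference number of real profiles. It is also open whether Theorem 3 has an analogue for fusionCite.
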